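# Model Checking Against Memoryless Agents by Logging Steps

Claude

*Autonomous unpublished manuscript*

## Abstract

Abilities augmented concurrent game structures (ACGS) are models of multiagent systems in which every agent has its own strategy type. Zhang, Song and Chen stated that, if no agent combines imperfect information with perfect recall, model checking on ACGS is 2EXPTIME-complete for ATLK\* and in PSPACE for ATLK, the epistemic extensions of ATL\* and ATL. We give a short proof of this theorem, with the transition function given as a table, as usual. Both upper bounds come from one perfect-information game, whose positions consist of a state and the set of steps observed so far. The proof also closes a gap: the original argument for ATLK relies on a proposition that fails on a two-state model.

## 1 Introduction

*Concurrent game structures* (CGS) and the logics ATL and ATL\* [Alur et al., 2002] are standard tools for describing what a coalition of agents can enforce. The answer depends on what the agents observe and remember [Schobbens, 2004]. In the ACGS of [Zhang et al., 2018], these abilities are part of the model, and they bind the opponents of a coalition as well as its members.

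Agents with imperfect information and perfect recall make model checking undecidable [Dima and Tiplea, 2011]. The main result of [Zhang et al., 2018], their Theorem 2, says that without such agents the problem is 2EXPTIME-complete for ATLK\* and in PSPACE for ATLK.

The only proof known to us is the original one, and it treats the two logics separately. (1) For ATL\*, it builds a parity game whose vertices carry sets of partial strategies of the opponents. The correctness of this game is explained informally. (2) For ATL, it uses a tree unfolding to argue that coalition members with perfect information do not need recall. This claim is false (Section 4), because a coalition can learn from a memoryless opponent.

We replace both arguments by one observation. All that a coalition learns about its opponents is contained in the *set* of triples (state, own action, next state) seen so far. We call this set the *log*. It has polynomial size and it only grows. We let the opponents play freely, provided that strategies of their types could have produced the log. The result is an ordinary two-player game. Each play visits polynomially many positions, which gives PSPACE for ATLK. The whole game has exponential size, which gives 2EXPTIME for ATLK\*.

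We prove the theorem for any number of agents and any mixture of the three remaining strategy types, under the usual tabular encoding of transitions. We use no lemma of [Zhang et al., 2018], only four classical facts listed in Section 5. Recording the behaviour of a memoryless opponent in the positions of a game is a known idea [Hunter et al., 2015], and so is the resulting bound on the number of rounds [Raju et al., 2020]. Our contribution is a form of the record that stays small when the opponents' actions are hidden.

## 2 Concurrent Game Structures

For a sequence $\rho$, we write $\rho_j$ for its entry at index $j\ge0$ and $\rho_{[0..j]}$ for the prefix ending there. The last entry of a finite sequence $h$ is $\mathtt{lst}(h)$.

A CGS over a finite set $AP$ of propositions is a tuple
$$\mathcal G=(S,S_0,Ag,(Ac_i)_{i\in Ag},(\sim_i)_{i\in Ag},(P_i)_{i\in Ag},\Delta,\lambda).$$
It has finite sets of states $S$, initial states $S_0\subseteq S$, agents $Ag$ and actions $Ac_i$, and a labeling $\lambda:S\to2^{AP}$. Agent $i$ cannot distinguish states related by the equivalence $\sim_i$. Its available actions at $s$ form a nonempty set $P_i(s)\subseteq Ac_i$, which depends only on the $\sim_i$-class of $s$. A joint action $\vec a\in\prod_iP_i(s)$ is *enabled* at $s$ and leads to the state $\Delta(s,\vec a)$.

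As in [Alur et al., 2002], $\Delta$ is given as a table, with an entry for each state and each joint action enabled there.

**Strategies.** A strategy of agent $i$ maps every $h\in S^+$ to an action in $P_i(\mathtt{lst}(h))$. There are four types.

- An $\mathtt{IR}$-strategy is unrestricted.
- An $\mathtt{Ir}$-strategy depends only on $\mathtt{lst}(h)$.
- An $\mathtt{ir}$-strategy depends only on the $\sim_i$-class of $\mathtt{lst}(h)$.
- An $\mathtt{iR}$-strategy depends only on the sequence of $\sim_i$-classes along $h$.

We regard $\mathtt{Ir}$- and $\mathtt{ir}$-strategies as functions on $S$. A starting state and one strategy per agent determine an infinite sequence of states.

## 3 Alternating-Time Temporal Logics

The state formulae $\varphi$ and path formulae $\phi$ of ATLK\* are
$$\varphi::=q\mid\neg\varphi\mid\varphi\wedge\varphi\mid\mathbf K_i\varphi\mid\mathbf E_A\varphi\mid\mathbf D_A\varphi\mid\mathbf C_A\varphi\mid\langle\langle A\rangle\rangle\phi,$$
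$$\phi::=\varphi\mid\neg\phi\mid\phi\wedge\phi\mid\mathbf X\phi\mid\phi\,\mathbf U\,\phi,$$
with $q\in AP$, $i\in Ag$ and $A\subseteq Ag$. We abbreviate $\mathtt{true}\,\mathbf U\,\phi$ by $\mathbf F\phi$, and $\neg(\neg\phi_1\,\mathbf U\,\neg\phi_2)$ by $\phi_1\,\mathbf R\,\phi_2$.

Path formulae are read as in LTL, a state formula being evaluated at the first state of the sequence. The epistemic formulae $\mathbf K_i\varphi$, $\mathbf E_A\varphi$, $\mathbf D_A\varphi$ and $\mathbf C_A\varphi$ hold at $s$ if $\varphi$ holds at all states related to $s$ by, respectively, $\sim_i$, $\bigcup_{i\in A}\sim_i$, $\bigcap_{i\in A}\sim_i$ and the transitive closure of $\bigcup_{i\in A}\sim_i$. The coalition modality is interpreted in Section 4.

**Vanilla ATL.** In ATLK, the formula following $\langle\langle A\rangle\rangle$ must be $\mathbf X\varphi$, $\varphi_1\,\mathbf U\,\varphi_2$ or $\varphi_1\,\mathbf R\,\varphi_2$. Omitting the epistemic modalities gives ATL and ATL\*. A formula $\langle\langle A\rangle\rangle\phi$ is *simple* if $\phi$ is an LTL formula over $AP$.

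## 4 Agents' Abilities Augmented Concurrent Game Structures

An ACGS is a pair $\mathcal M=(\mathcal G,\pi)$, where $\pi$ gives each agent a strategy type. For agents of type $\mathtt{IR}$ or $\mathtt{Ir}$, the relation $\sim_i$ is the identity. From now on no agent has type $\mathtt{iR}$. Agents of type $\mathtt{Ir}$ or $\mathtt{ir}$ are called *memoryless*.

**Strategies and Outcomes.** A *collective strategy* $\xi$ of $A$ consists of a $\pi(i)$-strategy for each $i\in A$. The *opponents* are the agents of $\overline A=Ag\setminus A$. The set $\mathcal O(s,\xi)$ contains the sequences produced from $s$ by $\xi$ together with some collective strategy of $\overline A$.

**Semantics.** We have $\mathcal M,s\models\langle\langle A\rangle\rangle\phi$ iff $A$ has a collective strategy $\xi$ such that every $\rho\in\mathcal O(s,\xi)$ satisfies $\phi$. We write $[\![\varphi]\!]$ for the set of states satisfying $\varphi$. *Model checking* asks, given $\mathcal M$ and $\varphi$, whether $S_0\subseteq[\![\varphi]\!]$.

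Proposition 2 of [Zhang et al., 2018] asserts that a simple ATL formula keeps its truth value when the $\mathtt{IR}$ members of its coalition are given type $\mathtt{Ir}$. Their PSPACE algorithm depends on this assertion, which the following example refutes.

**Proposition 1.** *There is a two-state ACGS with $\pi(1)=\mathtt{IR}$ and $\pi(2)=\mathtt{Ir}$ in which $\langle\langle\{1\}\rangle\rangle\mathbf Fq$ holds at a state $s$, but fails at $s$ once $\pi(1)$ is changed to $\mathtt{Ir}$.*

*Proof.* The states are $s$ and a sink $w$, and $q$ holds only at $w$. At $s$, each of the two agents plays a bit. Equal bits lead to $w$, and different bits lead back to $s$. Agent 2 always plays the same bit at $s$, so agent 1 reaches $w$ by playing $0$ and then $1$. A memoryless agent 1 also plays a fixed bit, and agent 2 defeats it by playing the other one. ∎

## 5 Model-Checking Algorithms

We use the following classical facts.

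- **(F1)** In a finite turn-based reachability game, from each vertex one of the two players has a winning strategy that depends only on the current vertex [Grädel et al., 2002].
- **(F2)** An LTL formula $\phi$ can be translated, in time $2^{2^{O(|\phi|)}}$, into an equivalent deterministic parity automaton with $2^{2^{O(|\phi|)}}$ states and $2^{O(|\phi|)}$ ranks [Vardi and Wolper, 1994; Piterman, 2006].
- **(F3)** A parity game with $n$ vertices and $k$ ranks can be solved in time $n^{O(k)}$ [Jurdziński, 2000].
- **(F4)** Model checking ATL\* on CGS under perfect information and perfect recall is 2EXPTIME-hard [Alur et al., 2002].

Fix an ACGS $\mathcal M$ of size $m$ and a simple formula $\langle\langle A\rangle\rangle\phi$. We first reduce the evaluation of this formula to a game, then solve the game for each logic, and finally treat nested formulae.

### 5.1 The Log Game

A *profile* of a set $B$ of agents fixes a $\pi(i)$-strategy for each memoryless $i\in B$, and nothing for the $\mathtt{IR}$ agents. It can be written down in space polynomial in $m$. For a profile $u$ of $B$, let $P_u(s)$ be the nonempty set of tuples in $\prod_{i\in B}P_i(s)$ in which the memoryless agents follow $u$. Below, $f$ is a profile of $A$ and $g$ is a profile of $\overline A$. Put
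$$T_g=\Big\{\big(s,a,\Delta(s,(a,b))\big)\ \Big|\ s\in S,\ a\in\textstyle\prod_{i\in A}P_i(s),\ b\in P_g(s)\Big\}.$$
A *step* is an element of some $T_g$. A *log* is a subset of some $T_g$, so a single $g$ must account for all its steps. Every step comes from an entry of the table $\Delta$. Hence **there are at most $m$ steps**.

The *log game* $\mathcal H_f$ is played by two players with perfect information. Its positions are the pairs $(s,L)$ of a state and a log. A round from $(s,L)$ has two moves.

1. Player-0 picks $a\in P_f(s)$.
2. Player-1 picks a state $t$ such that $L'=L\cup\{(s,a,t)\}$ is a log. The next position is $(t,L')$.

Player-1 always has a move: if $L\subseteq T_g$, he can take $t=\Delta(s,(a,b))$ for any $b\in P_g(s)$. Player-0 wins a play if its sequence of states satisfies $\phi$.

In the model of Proposition 1, for instance, $\{(s,0,s)\}$ is a log but $\{(s,0,s),(s,1,s)\}$ is not. Player-1 must therefore move to $w$ by the second round if Player-0 tries both bits.

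**Lemma 1.** *$\mathcal M,s\models\langle\langle A\rangle\rangle\phi$ iff, for some profile $f$ of $A$, Player-0 wins $\mathcal H_f$ from $(s,\emptyset)$.*

*Proof.* Every $\mathtt{IR}$ agent sees the whole history of states. A collective strategy of $A$ thus amounts to a profile $f$ and a map $\xi$ on $S^+$ with $\xi(h)\in P_f(\mathtt{lst}(h))$. These maps also describe all strategies of Player-0 in $\mathcal H_f$ from $(s,\emptyset)$, since she can recompute her earlier actions, and hence the logs, from the states visited.

Fix $f$ and $\xi$. Given $\rho\in S^\omega$ with $\rho_0=s$, let $e_j=(\rho_j,\xi(\rho_{[0..j]}),\rho_{j+1})$. We show that the following are equivalent:

- (i) $\rho\in\mathcal O(s,\xi)$;
- (ii) $\{e_0,e_1,\dots\}$ is a log;
- (iii) $\{e_0,\dots,e_j\}$ is a log for every $j$.

If (i) holds, every $e_j$ lies in $T_g$, where $g$ is the profile used by the opponents. This gives (ii). Conversely, suppose that every $e_j$ lies in $T_g$, with witness $b_j\in P_g(\rho_j)$. Let the memoryless opponents follow $g$. Let each $\mathtt{IR}$ opponent $i$ play $b_j(i)$ on the history $\rho_{[0..j]}$, for every $j$, and any available action on other histories. These strategies and $\xi$ produce $\rho$, so (i) holds.

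Condition (ii) implies (iii) because subsets of logs are logs. Condition (iii) implies (ii) because there are finitely many steps, so the set in (ii) is one of the sets in (iii).

Finally, (iii) says exactly that $\rho$ is the state sequence of a play of $\mathcal H_f$ from $(s,\emptyset)$ in which Player-0 follows $\xi$. So $\xi$ enforces $\phi$ in $\mathcal M$ iff it wins $\mathcal H_f$. ∎

### 5.2 Model-Checking Simple ATL Formulae

**Lemma 2.** *If $\langle\langle A\rangle\rangle\phi$ is a simple ATL formula, then $[\![\langle\langle A\rangle\rangle\phi]\!]$ is computable in polynomial space.*

*Proof.* Along a play the log only grows, so it takes at most $m+1$ values. A play therefore visits at most $N=m(m+1)$ distinct positions. Let $\mathcal H_f^N$ be the game $\mathcal H_f$ stopped after $N$ rounds, with $\phi$ evaluated on the sequence $\rho_0\cdots\rho_{N-1}\rho_N^\omega$. We claim that the two games have the same winner.

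This is clear for $\phi=\mathbf Xq$. Otherwise $\phi$ is $\alpha\,\mathbf U\,\beta$ or its negation, where $\alpha$ and $\beta$ are literals. Call the player who wants $\alpha\,\mathbf U\,\beta$ the *attacker*. His goal is a reachability objective once the positions violating $\alpha$ are made absorbing, so (F1) applies.

If the attacker wins $\mathcal H_f^N$, he fulfils $\alpha\,\mathbf U\,\beta$ within $N$ rounds and so wins $\mathcal H_f$. If he wins $\mathcal H_f$, take a winning strategy as in (F1). Under this strategy no position repeats before $\beta$ is reached, since the other player could then repeat the cycle forever. Hence $\beta$ is reached within $N$ rounds, and the attacker wins $\mathcal H_f^N$. Both games are determined, so the claim follows.

We evaluate the tree of $\mathcal H_f^N$ by depth-first search. A branch has $2N$ moves and fits in polynomial space. To test whether a set is a log, we try the profiles $g$ one after another, scanning the table $\Delta$ for each. By Lemma 1, it suffices to run this search for every $s$ and $f$, reusing the space. ∎

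### 5.3 Model-Checking Simple ATL\* Formulae

**Lemma 3.** *If $\langle\langle A\rangle\rangle\phi$ is a simple ATL\* formula, then $[\![\langle\langle A\rangle\rangle\phi]\!]$ is computable in time $2^{m^{O(1)}\cdot2^{O(|\phi|)}}$.*

*Proof.* As a graph, $\mathcal H_f$ has vertices $(s,L)$ for Player-0 and $(s,L,a)$ for Player-1. There are $2^{O(m)}$ of them, and the graph can be built in time $2^{m^{O(1)}}$. Take its product with the automaton for $\phi$ from (F2), which reads $\lambda(s)$ whenever the play leaves a vertex $(s,L)$.

The product is a parity game with $2^{O(m)}\cdot2^{2^{O(|\phi|)}}$ vertices and $2^{O(|\phi|)}$ ranks. Since the automaton is deterministic, Player-0 wins $\mathcal H_f$ from $(s,\emptyset)$ iff she wins the product from $(s,\emptyset)$ paired with the initial automaton state. By (F3), this is decided in time $2^{m\cdot2^{O(|\phi|)}}$. By Lemma 1, it suffices to repeat this for the at most $2^{m^{O(1)}}$ profiles $f$. ∎

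### 5.4 The Overall Algorithm

**Theorem 1.** *On ACGS with no agent of type $\mathtt{iR}$ and with $\Delta$ given as a table, model checking is 2EXPTIME-complete for ATLK\* and in PSPACE for ATLK.*

*Proof.* We process the state subformulae from the inside out. For each one we compute the states that satisfy it, label them with a fresh proposition, and substitute that proposition for the subformula. This preserves truth and enlarges the model only polynomially.

The Boolean and epistemic cases take polynomial time, directly from their definitions. A subformula $\langle\langle A\rangle\rangle\phi$ is simple by the time we reach it, so Lemma 2 applies for ATLK and Lemma 3 for ATLK\*. There are linearly many subformulae, which gives both upper bounds.

If all agents have type $\mathtt{IR}$, the semantics of Section 4 is the classical semantics of ATL\*. The lower bound is therefore (F4). ∎

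This completes the proof. Independently of it, Appendix A shows that the PSPACE bound is tight.

## 6 Related Work

The model, the statement of Theorem 1 and its lower-bound argument are from [Zhang et al., 2018]. That paper also uses bottom-up labeling, fixes the coalition's memoryless strategies in advance, and solves a parity game for ATL\*. Our numbering and comments refer to its arXiv version; we could not consult the later journal version. Its game tracks the partial strategies of the opponents that remain possible, in the manner of the subset construction of [Reif, 1984]. Such a set can have exponentially many elements. A log carries the information needed in at most $m$ bits, and it is updated by inserting one element. This is why one game serves both logics.

The closest techniques come from two-player games. [Hunter et al., 2015] minimize regret against a memoryless adversary in polynomial space, by recording in each vertex the edges that his past choices leave available. [Raju et al., 2020] show that turn-based games against one memoryless, partially informed opponent are PSPACE-complete, with an upper bound based on a polynomial number of rounds. Lemma 2 follows the same pattern. In an ACGS, however, a transition need not reveal any opponent's action, and opponents with and without recall act together. We therefore record observed steps and quantify over the profiles that explain them.

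[Asta and Avni, 2026] consider an opponent who follows one of an explicitly listed family of strategies, and track the members not yet ruled out. Here the corresponding family consists of the profiles $g$ and can be exponentially large. Restrictions on the opponent's memory are also studied in [Kupferman et al., 2011] and [Kupferman and Shenwald, 2025].

## 7 Conclusion and Future Work

For ACGS with tabular transitions and no $\mathtt{iR}$ agents, we derived both model-checking upper bounds from one game and one correctness lemma. The argument allows the coalition to learn from memoryless opponents, which the original ATL algorithm overlooked.

The bound on the number of steps uses the table $\Delta$, and we leave succinctly described transition functions for future work. It would also be useful to compare an implementation of the log game with the existing tool.

## References

[Alur et al., 2002] R. Alur, T. A. Henzinger, and O. Kupferman. Alternating-time temporal logic. *Journal of the ACM*, 49(5):672–713, 2002.

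[Asta and Avni, 2026] E. Asta and G. Avni. Playing against a partially-known opponent. arXiv:2611.36347, 2026.

[Dima and Tiplea, 2011] C. Dima and F. L. Tiplea. Model-checking ATL under imperfect information and perfect recall semantics is undecidable. arXiv:1102.4225, 2011.

[Grädel et al., 2002] E. Grädel, W. Thomas, and T. Wilke, editors. *Automata, Logics, and Infinite Games*. LNCS 2500, Springer, 2002.

[Hunter et al., 2015] P. Hunter, G. A. Pérez, and J.-F. Raskin. Reactive synthesis without regret. arXiv:1504.01708, 2015.

[Jurdziński, 2000] M. Jurdziński. Small progress measures for solving parity games. In *STACS*, pages 290–301, 2000.

[Kupferman and Shenwald, 2025] O. Kupferman and N. Shenwald. Positional-player games. In *MFCS*, LIPIcs 345, article 64, 2025.

[Kupferman et al., 2011] O. Kupferman, Y. Lustig, M. Y. Vardi, and M. Yannakakis. Temporal synthesis for bounded systems and environments. In *STACS*, 2011.

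[Papadimitriou and Yannakakis, 1991] C. H. Papadimitriou and M. Yannakakis. Shortest paths without a map. *Theoretical Computer Science*, 84(1):127–150, 1991.

[Piterman, 2006] N. Piterman. From nondeterministic Büchi and Streett automata to deterministic parity automata. In *LICS*, pages 255–264, 2006.

[Raju et al., 2020] D. Raju, R. Ehlers, and U. Topcu. Playing against opponents with limited memory. arXiv:2002.07274, 2020.

[Reif, 1984] J. H. Reif. The complexity of two-player games of incomplete information. *Journal of Computer and System Sciences*, 29(2):274–301, 1984.

[Schobbens, 2004] P.-Y. Schobbens. Alternating-time logic with imperfect recall. *Electronic Notes in Theoretical Computer Science*, 85(2):82–93, 2004.

[Stockmeyer and Meyer, 1973] L. J. Stockmeyer and A. R. Meyer. Word problems requiring exponential time. In *STOC*, pages 1–9, 1973.

[Vardi and Wolper, 1994] M. Y. Vardi and P. Wolper. Reasoning about infinite computations. *Information and Computation*, 115(1):1–37, 1994.

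[Zhang et al., 2018] Y. Zhang, F. Song, and T. Chen. Making agents' abilities explicit. arXiv:1811.10901, 2018.

## A Tightness of the PSPACE Bound

This appendix is not needed for Theorem 1. The reduction is in the style of those in [Papadimitriou and Yannakakis, 1991] and [Raju et al., 2020].

**Proposition 2.** *Model checking the formula $\langle\langle\{1\}\rangle\rangle\mathbf Fq$ is PSPACE-hard on two-agent ACGS with $\pi(1)=\mathtt{IR}$ and $\pi(2)=\mathtt{ir}$.*

*Proof.* It is PSPACE-hard to decide the truth of a quantified Boolean formula $Q_1x_1\cdots Q_nx_n\,\psi$, where $\psi$ is a conjunction of nonempty clauses [Stockmeyer and Meyer, 1973]. Given such a formula, take states $v_1,\dots,v_{n+1}$, a state for each clause, states $\ell,\ell^0,\ell^1,\ell^?$ for each literal $\ell$, and two sinks *win* and *lose*. The initial state is $v_1$, and $q$ holds only at *win*. The only nontrivial classes of $\sim_2$ are the pairs $\{\ell,\ell^?\}$. The moves are as follows, where an agent with no stated choice has one dummy action.

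- At $v_k$ with $k\le n$, agent 1 (if $Q_k=\exists$) or agent 2 (if $Q_k=\forall$) moves to a literal $\ell\in\{x_k,\neg x_k\}$.
- At that literal, agent 2 plays a bit $b$. The play moves to $\ell^b$ and then to $v_{k+1}$.
- At $v_{n+1}$, agent 2 moves to a clause. There agent 1 picks one of its literals $\ell$ and moves to $\ell^?$.
- At $\ell^?$, both agents play a bit. Equal bits lead to *win*, and different bits lead to *lose*.

This model has polynomial size.

Suppose that the formula is true. Agent 1 follows a winning strategy of the existential player, so the chosen clause contains a visited literal $\ell$. She picks it and plays the bit $b$ for which $\ell^b$ was visited. Agent 2 plays $b$ again because $\ell\sim_2\ell^?$, so the play reaches *win*.

Suppose that the formula is false, and fix a strategy of agent 1. Build a play in which agent 2 follows a winning strategy of the universal player, plays $0$ at each literal, and picks a clause with no visited literal. At $\ell^?$, let him play the opposite of the bit prescribed by agent 1's strategy. This play reaches *lose*. Since $\ell$ was not visited, the play meets each $\sim_2$-class at most once before the sink. Agent 2's choices therefore extend to an $\mathtt{ir}$-strategy, which defeats the strategy of agent 1. ∎
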